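\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\arabic*),leftmargin=*,itemsep=0pt}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Exact Efficiency Loss of Anytime Valid Conformal Prediction on Running and Rolling Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor of a data stream may require that, with high probability and under arbitrary distributional shifts, the true miscoverage rate averaged over the last $k_\tau$ periods be at most $\alpha$ at every time $\tau$. Fang (2026) achieves this with a bound on the efficiency loss that vanishes only for windows much longer than $\sqrt\tau$. We determine the optimal loss, including its constant. For regular windows much longer than $\log\tau$, the running average among them, it is
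\[
\Delta_\tau=\sqrt{\frac{2\alpha(1-\alpha)}{k_\tau}\,\log\sum_{t\le\tau}\frac1{k_t}}\,.
\]
One algorithm attains this loss whenever the underlying conformal predictor is well calibrated. It is valid without any assumption, and simultaneously for all longer windows. The matching lower bound applies to every valid procedure, on every data-generating process, in all but a vanishing share of the windows. For windows of length $c\log\tau$ we find the exact trade-off between abstention and miscoverage. Informative sets can be issued almost always if $c>1/\log\{1/(1-\alpha)\}$, and not if $c$ is below this value.
\end{abstract}

\section{Introduction}

Forecasts on a data stream are inspected repeatedly, and the law of the stream may change without notice. A coverage guarantee is useful in this setting if it holds at all times and under all such changes. It should also describe the recent past, since a long record of good coverage can hide a bad month. This paper asks how much efficiency such a guarantee costs, and how short the recent past can be.

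\paragraph{Related Literature.}
The true miscoverage rate $\nu_t$ is the conditional probability that the prediction set at time $t$ misses. It can be controlled uniformly in $t$ for IID data or known shifts \citep{sk,hzr}. \citet{fang} shows that bounded sets cannot achieve this under unknown shifts, and controls running and rolling averages of $\nu_t$ instead. That construction combines Adaptive Conformal Inference \citep[ACI,][]{gc} with the confidence sequences of \citet{howard}. It is the closest work to ours. It gives no lower bound on the loss of general procedures, and it recommends windows longer than $\sqrt\tau$.

A second line of work constrains the cumulative number of \emph{realized} misses on every stream, and finds the optimal order of the resulting cost on IID data \citep{gbm,lrcb,liu}. These constraints do not bound true averages over rolling windows.

The expressions we obtain are familiar in probability. The largest increments of a Wiener process have the form of $\Delta_\tau$ \citep{cr}, and logarithmic windows of a random walk obey the law of \citet{er}. A union bound over time already yields margins of order $\sqrt{\log\tau/k_\tau}$, and margins of iterated logarithm order for running averages are in \citet{howard}. Lower bounds are known for sequential tests, time-uniform estimators and deterministic boundaries \citep{farrell,dh,wu}. These results do not determine the loss of a prediction procedure. Such a procedure need not report a confidence bound, it influences its own miss probabilities, and it may turn cautious only after seeing evidence of a shift.

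\paragraph{Targets and Inferential Goals.}
We keep the validity requirement of \citet{fang} and seek the smallest loss compatible with it. Table~\ref{tab} compares the results, with $\sigma^2=\alpha(1-\alpha)$. For logarithmic windows the loss does not vanish, and we identify the share of informative sets that can be issued at each miscoverage rate.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Window length & Bound in \citet{fang} & Optimal loss (this paper)\\
\midrule
$\theta\tau$, $0<\theta\le1$ & $O(\sqrt{\log\log\tau/\tau})$ & $\sigma\sqrt{2\log\log\tau/(\theta\tau)}$\\
$\tau^\beta$, $1/2<\beta<1$ & $O(\tau^{1/2-\beta}\sqrt{\log\log\tau})$ & $\sigma\tau^{-\beta/2}\sqrt{2(1-\beta)\log\tau}$\\
$\tau^\beta$, $0<\beta\le1/2$ & does not vanish & $\sigma\tau^{-\beta/2}\sqrt{2(1-\beta)\log\tau}$\\
$(\log\tau)^m$, $m>1$ & does not vanish & $\sigma\sqrt2\,(\log\tau)^{(1-m)/2}$\\
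\bottomrule
\end{tabular}
\caption{Efficiency loss. The middle column uses the stitched margin. The last column is exact up to a factor $1+o(1)$, in the sense of Theorems~\ref{thm:lower} and~\ref{thm:long}.}
\label{tab}
\end{table}

\paragraph{Methods.}
For the lower bound, we write any given process as an exact mixture of processes with transient shifts. A shift is abandoned as soon as its likelihood ratio becomes large, and is offset in the mixture by an opposite shift. The mixture is indistinguishable from the given process, yet the procedure must be valid under each component. The decomposition is in the spirit of the splitting lemma of \citet{am}.

For the upper bound, we certify each window from its own misses, using the CUSUM statistic of \citet{page} and stitching as in \citet{howard}. We then steer the misses by saturating feedback, as in \citet{pid}. Leaving the level unchanged inside a band follows \citet{gbm}, and correcting it gradually follows \citet{lrcb}.

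\paragraph{Paper Structure.}
Section~\ref{sec:warm} recalls conformal prediction. Section~\ref{sec:setup} defines the problem and states the lower bound. Section~\ref{sec:theory} gives the algorithm and its guarantees, and Section~\ref{sec:disc} discusses limitations. Derivations and proofs are in the appendix.

\section{Warmup: Conformal Prediction}\label{sec:warm}

Pairs $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ arrive for $t\ge1$, after an initial sample that ends at time $0$. As in \citet{fang}, $\F_{t-1}$ is generated by the pairs before time $t$ and by $X_t$. All theorems and their proofs also hold if $X_t$ is left out.

A conformal predictor supplies sets $\C_{t-1,\eta}(X_t)$ that shrink as the level $\eta\in[0,1]$ grows. Level $0$ gives $\mathbb R$, called an \emph{abstention}, and level $1$ gives $\emptyset$. The \emph{calibration error} is
\[
\err_t=\sup_{\eta\in[0,1]}\big|\PP(Y_t\notin\C_{t-1,\eta}(X_t)\mid\F_{t-1})-\eta\big|.
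\]
It will enter our efficiency bounds, but never the validity guarantee.

The standard example fixes a score function $R$ and puts $R_t=R(X_t,Y_t)$. For $0<\eta<1$, the set consists of all $y$ for which $R(X_t,y)$ is at most the $\lceil n(1-\eta)\rceil$-th smallest of $R_{t-n},\dots,R_{t-1}$. Call the stream \emph{stable} on a time interval if each $R_i$ in it has the same continuous distribution function $F$ given $\F_{i-1}$, with $\F_{-1}$ trivial. Stability on $[t-n,t]$ gives $\err_t\le\|\widehat F-F\|_\infty+1/n$, where $\widehat F$ is the empirical distribution function of the $n$ scores. The inequality $\PP(\|\widehat F-F\|_\infty>x)\le2e^{-2nx^2}$ of \citet{massart} then yields
\begin{equation}\label{eq:dkw}
\PP(\err_t>x+1/n)\le2e^{-2nx^2},\qquad \E\,\err_t\le3/\sqrt n .
\end{equation}

\section{Set-up}\label{sec:setup}

A \emph{process} is an initial law together with arbitrary kernels for each new observation given the past. A \emph{procedure} is any measurable rule that computes a set $\C_{t-1}(X_t)$ from the past and $X_t$. Put
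\[
Z_t=\mathbf 1\{Y_t\notin\C_{t-1}(X_t)\},\qquad \nu_t=\E[Z_t\mid\F_{t-1}].
\]
Fix $\alpha,\delta\in(0,1)$. We write $\kl(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and $\logit p=\log\frac p{1-p}$. Intervals of time contain integers only.

\subsection{Targets}

A \emph{window rule} is a deterministic sequence with $k_1=1$ and $k_{\tau+1}-k_\tau\in\{0,1\}$. This includes the running, proportional, polynomial and fixed windows of \citet{fang}; Remark~\ref{rmk} covers rules that may decrease. Let $s_\tau=\tau-k_\tau$ and $W_\tau=(s_\tau,\tau]$. For any sequence $x$, let $\bar x_I$ be its average over an interval $I$, and let $\bar x_\tau=\bar x_{W_\tau}$. Define
\[
H_\tau=\sum_{t=1}^\tau\frac1{k_t},\qquad \ell_\tau=\log H_\tau,\qquad \Delta_\tau=\sqrt{\frac{2\sigma^2\ell_\tau}{k_\tau}} .
\]
Thus $H_\tau$ measures elapsed time in units of the current window. A set of times $\mathcal E$ is \emph{negligible} if it has density zero on this clock:
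\[
\sum_{\tau\in\mathcal E,\ \tau\le T}\frac1{k_\tau}=o(H_T)\qquad(T\to\infty).
\]

\subsection{Inferential Goals}

A procedure is \emph{valid} if, under every process,
\begin{equation}\label{eq:valid}
\PP(\forall\tau\ge1:\ \bar\nu_\tau\le\alpha)\ge1-\delta .
\end{equation}
The unused allowance $\alpha-\bar Z_\tau$ is the quantity that the margins of \citet{fang} account for, and we bound it on every path. It cannot support a lower bound, because a schedule of empty sets and abstentions makes it small. We therefore also study
\[
\Loss_\tau=\frac1{k_\tau}\sum_{t\in W_\tau}|\nu_t-\alpha|,
\]
the windowed form of the criterion in \citet{lrca} and \citet{gbm}. To reach set widths, we use $\psi_\kappa(x)=\alpha-x+\kappa(x-\alpha)^2$ with $\kappa>0$. This is a supporting line plus quadratic growth, as in \citet{liu}.

\subsection{An Impossibility Result}

The next lemma says that a valid procedure must withstand, in almost every window, an upward shift of relative entropy slightly less than $\ell_\tau$. This holds even if no shift ever occurs.

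\begin{lemma}[Hidden shifts]\label{lem:hidden}
Fix a window rule, a valid procedure and a process $P$. Let $\rho\in(0,1)$ and $\varepsilon>0$. Let $a_\tau\ge0$ be a bounded deterministic sequence such that $k_\tau a_\tau^2$ is non-decreasing and $O(\ell_\tau)$. For each $\tau$ and $t\in W_\tau$, let $q_t^\tau$ be $\F_{t-1}$-measurable. Suppose that, on every path,
\begin{enumerate}
\item either $q_t^\tau=\nu_t$, or $0<\nu_t<q_t^\tau<1$ and $\logit q_t^\tau-\logit\nu_t\le a_\tau$;
\item $\sum_{t\in W_\tau}\kl(\nu_t\|q_t^\tau)\le\rho\,\ell_\tau$.
\end{enumerate}
Then $\mathcal E=\{\tau:k_\tau^{-1}\sum_{t\in W_\tau}q_t^\tau>\alpha+\varepsilon a_\tau\}$ is negligible with $P$-probability at least $1-\delta$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Take any window rule with $\Delta_\tau\to0$, any valid procedure and any process. With probability at least $1-\delta$, both of the sets
\[
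\big\{\tau:\Loss_\tau\le(1-\varepsilon)\Delta_\tau\big\},\qquad
\Big\{\tau:\frac1{k_\tau}\sum_{t\in W_\tau}\psi_\kappa(\nu_t)\le(1-\varepsilon)\Delta_\tau\Big\}
\]
are negligible for all $\varepsilon\in(0,1)$ and $\kappa>0$. In particular,
$\liminf_\tau\PP(\Loss_\tau\le(1-\varepsilon)\Delta_\tau)\le\delta$.
\end{theorem}

The process in Theorem~\ref{thm:lower} is arbitrary. Even a procedure designed for one known IID law pays $\Delta_\tau$ under that law, as long as it remains valid under shifts.

\section{Theory and Methods}\label{sec:theory}

\citet{fang} certifies a window by subtracting two confidence bounds for sums that start at time one. The margin then reflects the fluctuations of the whole history. We use a local certificate. Put
\[
y_\tau=\log\frac{200H_\tau}{\sigma^2\delta},\qquad L_\tau=y_\tau+4\log y_\tau .
\]
Let $u_\tau\in(0,\alpha)$ solve $k_\tau\kl(u_\tau\|\alpha)=L_\tau$, and set $u_\tau=0$ if there is no solution.

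\begin{lemma}[Local certificates]\label{lem:cert}
For every procedure and process, the following has probability at least $1-\delta$. For all $\tau$ with $u_\tau>0$ and all intervals $I\subseteq[1,\tau]$ ending at $\tau$ with $k_\tau\le|I|\le2k_\tau$, the inequality $\bar Z_I\le u_\tau$ implies $\bar\nu_I<\alpha$.
\end{lemma}

It remains to keep the realized averages just below $u_\tau$. Choose deterministic, non-decreasing buffers $b_t\ge1$, and define the \emph{targets} $p_t$ by
\begin{equation}\label{eq:targets}
d_t=\min\Big\{\alpha,\ \sup_{\tau\ge t}\Big(\alpha-u_\tau+\frac{6b_\tau}{k_\tau}\Big)\Big\},\qquad
r_t=\sup_{\tau\ge t}\frac{d_\tau}{\bar d_\tau},\qquad p_t=\alpha-r_td_t .
\end{equation}
These sequences do not depend on the data. Here $d_t$ is the allowance that a window must leave unused. The factor $r_t\le1$ gives credit for the larger savings made early in the window. Replacing it by $1$ preserves validity.

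\begin{algo}[Anytime valid conformal prediction with local certificates]\label{alg}
Set $D_0=0$. For $t=1,2,\dots$:
\begin{enumerate}
\item let $\eta_t$ be the projection of $p_t-\sgn(D_{t-1})\,(|D_{t-1}|/b_t-1)_+$ onto $[0,1]$;
\item issue $\C_{t-1,\eta_t}(X_t)$;
\item observe $Y_t$ and set $D_t=D_{t-1}+Z_t-p_t$.
\end{enumerate}
\end{algo}

The feedback uses a single counter, and no feasibility check over future windows is needed.

\begin{theorem}\label{thm:valid}
For every window rule and every process, Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item $\PP\big(\forall\tau\ge1,\ \forall n\in[k_\tau,\tau]:\ \bar\nu_{(\tau-n,\tau]}\le\alpha\big)\ge1-\delta$;
\item on every path, $\bar Z_\tau\le\alpha$ and $|\bar Z_\tau-\bar p_\tau|\le6b_\tau/k_\tau$ for all $\tau$;
\item $\displaystyle\sum_{t\in W_\tau}\E|\nu_t-p_t|\le5b_\tau+\sum_{t\in W_\tau}\Big(\frac1{2b_t}+4\,\E\,\err_t\Big)$ for all $\tau$.
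\end{enumerate}
\end{theorem}

Part (1) contains the validity guarantees of both Theorems 4.1 and 4.2 of \citet{fang}. It also lets the user choose any longer window after seeing the data. Part (2) is two-sided, which \citet{fang} obtains only for the running average. Part (3) shows that the individual sets stay close to their targets when the predictor is well calibrated.

\begin{remark}\label{rmk}
\citet{fang} allows any rule with $1\le k_\tau\le\tau$ and $k_{\tau+1}\le k_\tau+1$. Then $\min_{t\ge\tau}k_t$ is a window rule in our sense, and Part (1) for it implies \eqref{eq:valid} for the original rule. For a finite horizon $T$, restrict both suprema in \eqref{eq:targets} to $\tau\le T$. The same proof gives Theorem~\ref{thm:valid} up to time $T$. With a fixed window $k$ and $b_t=\sqrt k$, this gives $p_t\ge u_T-6/\sqrt k$ for $k\le t\le T$. The targets thus stay away from zero for horizons exponential in $k$.
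\end{remark}

\subsection{Windows Longer than Logarithmic}

Call a window rule \emph{regular} if it is regularly varying with some index $\beta\in[0,1]$, the ratio $k_\tau/\tau$ converges, and $k_\tau/\log\tau$ is asymptotic to a non-decreasing sequence tending to infinity. The last condition is automatic when $\beta>0$. All rules in Table~\ref{tab} are regular.

\begin{theorem}\label{thm:long}
Take a regular rule and $b_t=1+\gamma(k_t^{1/2}+k_t^{1/4}\ell_t^{3/4})$ with any $\gamma>0$. There is a deterministic sequence $\epsilon_\tau\to0$ such that, under every process, Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item on every path, $|\alpha-\bar Z_\tau-\Delta_\tau|\le\epsilon_\tau\Delta_\tau$ for all $\tau\ge2$;
\item $\E|\Loss_\tau-\Delta_\tau|\le\epsilon_\tau\Delta_\tau+4\,\E\,\overline{\err}_\tau$ for all $\tau\ge2$;
\item almost surely on the event $\err_t\to0$, both $\eta_t$ and $\nu_t$ tend to $\alpha$.
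\end{enumerate}
\end{theorem}

Suppose that the predictor of Section~\ref{sec:warm} uses the last $n=k_t$ scores at time $t$. If the stream is stable during the last $2k_\tau$ periods, then \eqref{eq:dkw} and \eqref{eq:win} give $\E\,\overline{\err}_\tau\le6/\sqrt{k_\tau}=o(\Delta_\tau)$. Hence $\Loss_\tau/\Delta_\tau\to1$ in mean along such times, whatever shifts came earlier. By Theorem~\ref{thm:lower}, no valid procedure has a smaller limit. If the stream is eventually stable, then \eqref{eq:dkw} and the Borel--Cantelli lemma give $\err_t\to0$ almost surely. Part (3) then leaves only finitely many abstentions and empty sets.

\begin{example}[Widths]
Let $Y_t=m(X_t)+\epsilon'_t$, where $\epsilon'_t$ is standard normal and independent of $\F_{t-1}$. Use the predictor just described with the score $|y-m(x)|$. A set with true miscoverage rate $x$ has length at least $w(x)=2\Phi^{-1}(1-x/2)$, with equality for our intervals. By Parts (2) and (3), the average width of our bounded sets in $W_\tau$ is at most
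\[
w(\alpha)+(1+o_P(1))\,|w'(\alpha)|\,\Delta_\tau .
\]
Since $w$ is convex and $w''(\alpha)>0$, we have $w-w(\alpha)\ge|w'(\alpha)|\psi_\kappa$ for some $\kappa>0$. Omitting finitely many steps changes a window average of $\psi_\kappa$ by $O(1/k_\tau)=o(\Delta_\tau)$. By Theorem~\ref{thm:lower}, no valid procedure with finitely many unbounded sets can reduce the constant $|w'(\alpha)|$.
\end{example}

\subsection{Logarithmic and Fixed Windows}

With shorter windows, a procedure can trade more abstentions for narrower sets at the other times. For $p>0$, let
\[
\phi_T(p)=\frac1T\,\#\{t\le T:\nu_t\ge p\}.
\]
For threshold sets on a stable stream, this is the share of sets that are no more conservative than the oracle set at level $p$.

\begin{theorem}\label{thm:log}
Take a slowly varying window rule with $k_\tau/\log\tau\to c\in[0,\infty)$. Let $f\in(\alpha,1]$ and $p\in(0,\alpha/f)$.
\begin{enumerate}
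\item If $cf\kl(p\|\alpha/f)>1$, there is a valid procedure for which $\phi_T(p)\to f$ in probability whenever $\E\,\err_t\to0$.
\item If $cf\kl(p\|\alpha/f)<1$, then $\PP(\limsup_T\phi_T(p)<f)\ge1-\delta$ for every valid procedure and every process.
\end{enumerate}
\end{theorem}

The procedure in Part (1) runs Algorithm~\ref{alg} on a share $f$ of the periods. Taking $f=1$ and $p\downarrow0$ gives the critical window length
\[
k_\tau\sim\frac{\log\tau}{\log\{1/(1-\alpha)\}},
\]
which is about $19.5\log\tau$ for $\alpha=0.05$. Above it, almost all sets can have miscoverage bounded away from zero. Below it, they cannot. For $c=0$, which includes fixed windows, let $f\downarrow\alpha$ and $p\downarrow0$ in Part (2). With probability at least $1-\delta$, we get $\limsup_T\phi_T(p)\le\alpha$ for all $p>0$. Thus the abstention share $1-\alpha$ reported by \citet{fang} for fixed windows can be avoided only by substituting sets whose miscoverage vanishes.

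\section{Discussion}\label{sec:disc}

The cost of anytime validity is governed by the window length and by the number $H_\tau$ of windows that have elapsed. The barrier at $\sqrt\tau$ comes from subtracting running confidence bounds, and the intrinsic barrier is logarithmic.

Our validity guarantee holds in finite samples, but optimality is asymptotic. We have not tuned the lower-order terms in $L_\tau$, and the algorithms of \citet{fang} may be less conservative over short horizons. We prove that $\Delta_\tau$ is attained only for regular rules, and we leave the equality case of Theorem~\ref{thm:log} open. Finally, the lower bounds use shifts that depend on the past. The requirement \eqref{eq:valid} includes such shifts, but a guarantee for independent observations alone might cost less.

\appendix
\numberwithin{equation}{section}

\section{Derivations}

\subsection{Properties of Window Rules}\label{app:rules}

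The sequence $s_t$ is non-decreasing. Therefore
\begin{equation}\label{eq:win}
k_t\ge t-s_\tau\quad(t\in W_\tau),\qquad\text{and so}\qquad \sum_{t\in W_\tau}k_t^{-1/2}\le2\sqrt{k_\tau}.
\end{equation}
Since $k_t$ is non-decreasing and $1\le k_t\le t$, we have $\max\{\log\tau,\tau/k_\tau\}\le H_\tau\le\tau$ and $H_{2\tau}\le2H_\tau$. Thus $\ell_\tau$ increases to infinity, is slowly varying, and is at most $\log\tau$. If $k_\tau$ is slowly varying, then $\ell_\tau\sim\log\tau$.

We use three standard facts about a positive sequence $x$ that is regularly varying with index $\iota$ \citep[Section 1.5]{bgt}. First, $x_t/x_\tau\to1$ whenever $\tau\to\infty$ and $t/\tau\to1$. Second, $\sup_{t\ge\tau}x_t\sim x_\tau$ if $\iota<0$. Third, $\sum_{t\le\tau}x_t\sim\tau x_\tau/(1+\iota)$ if $\iota>-1$.

\subsection{Derivation of the Asymptotic Targets}

In the setting of Theorem~\ref{thm:long}, we show that
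\begin{equation}\label{eq:asym}
b_\tau+\sum_{t\in W_\tau}\frac1{b_t}=o(k_\tau\Delta_\tau),\qquad \frac{b_\tau}{\log\tau}\to\infty,\qquad p_\tau\to\alpha,\qquad \alpha-\bar p_\tau\sim\Delta_\tau .
\end{equation}
We have $k_\tau\Delta_\tau=\sigma\sqrt{2k_\tau\ell_\tau}$, $\ell_\tau\to\infty$ and $\ell_\tau/k_\tau\to0$. Together with \eqref{eq:win}, this gives the first claim. The second follows from $b_\tau\ge\gamma\sqrt{k_\tau}$ if $\beta>0$, and from $b_\tau\ge\gamma\ell_\tau(k_\tau/\ell_\tau)^{1/4}$ if $\beta=0$.

Next, $L_\tau\sim\ell_\tau$, and $\kl(u\|\alpha)\sim(\alpha-u)^2/(2\sigma^2)$ as $u\to\alpha$. Hence $\alpha-u_\tau\sim\Delta_\tau$. The sequence $\Delta_\tau$ is regularly varying with index $-\beta/2$, and $\sup_{t\ge\tau}\Delta_t\sim\Delta_\tau$. This is the second fact above if $\beta>0$, and follows from the last regularity condition if $\beta=0$. Therefore $d_\tau\sim\Delta_\tau$, and $p_\tau\to\alpha$.

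Let $\theta=\lim k_\tau/\tau$. Every sequence $x$ that is regularly varying with index $-\beta/2$ satisfies $\bar x_\tau\sim\chi x_\tau$ with a common constant $\chi$. If $\theta=0$, the first fact gives $\chi=1$. If $\theta>0$, then $\beta=1$, and the third fact gives $\chi=2(1-\sqrt{1-\theta})/\theta$. Applying this to $d$ gives $r_t\to1/\chi$. Applying it to $\alpha-p_t\sim d_t/\chi$ gives $\alpha-\bar p_\tau\sim d_\tau\sim\Delta_\tau$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
Choose $z>0$ with $e^{-z/2}\le\varepsilon$, and fix integers $B,K\ge2$. Partition time into the finite blocks
\[
J_j=\{t:(j-1)B<H_t\le jB\}=(n_{j-1},n_j],\qquad j\ge1.
\]
The \emph{mass} of a set of times is the sum of $1/k_\tau$ over it. Each block has mass at most $B+1$. Call $\tau\in J_j$ \emph{interior} if $H_\tau>(j-1)B+z$. The other times of a block have mass at most $z+1$.

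\emph{Step 1: the shifted processes.} For $t\in W_\tau$ let
\[
\Lambda_t^\tau=\Big(\frac{q_t^\tau}{\nu_t}\Big)^{Z_t}\Big(\frac{1-q_t^\tau}{1-\nu_t}\Big)^{1-Z_t},
\]
with $\Lambda_t^\tau=1$ if $q_t^\tau=\nu_t$. Its conditional mean is one. By condition (1), the two possible values of $\log\Lambda_t^\tau$ lie on either side of zero and differ by at most $a_\tau$. Also $q_t^\tau-\nu_t\le a_\tau/4$, since $\logit'\ge4$.

Fix a block $J_j$ and $\tau\in J_j$. For $n_{j-1}\le t\le n_j$, let $G_t^\tau$ be the product of $\Lambda_i^\tau$ over $i\in W_\tau\cap J_j$ with $i\le t$, stopped when it first exceeds $K$. This is a positive $P$-martingale that starts at one and is at most $Ke^A$, where $A=\sup_\tau a_\tau$. Put $\pi=\{2(B+1)Ke^A\}^{-1}$ and $w_\tau=\pi/k_\tau$, so that
\begin{equation}\label{eq:half}
\sum_{\tau\in J_j}w_\tau G_t^\tau\le1/2 .
\end{equation}
Add an index $0$ to the block, suppressing its dependence on $j$, with
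\[
w_0=1-\sum_{\tau\in J_j}w_\tau,\qquad G_t^0=\frac1{w_0}\Big(1-\sum_{\tau\in J_j}w_\tau G_t^\tau\Big).
\]
Then $G^0$ is also a positive martingale starting at one, and $\sum_{x\in J_j\cup\{0\}}w_xG_t^x=1$.

For a sequence $\xi=(\xi_j)$ with $\xi_j\in J_j\cup\{0\}$, define a process $P_\xi$ by multiplying the kernel of $P$ at each time $t\in J_j$ by $G_t^{\xi_j}/G_{t-1}^{\xi_j}$. Its true miscoverage rate at that time is $\nu_t^\xi=\nu_t^{(\xi_j)}$, where
\[
\nu_t^{(x)}=\E_P[Z_tG_t^x\mid\F_{t-1}]/G_{t-1}^x .
\]
For $\tau\in J_j$, the rate $\nu_t^{(\tau)}$ equals $q_t^\tau$ if $t\in W_\tau$ and $G^\tau$ has not stopped before $t$. Otherwise it equals $\nu_t$. Moreover, $\sum_xw_xG_{t-1}^x(\nu_t^{(x)}-\nu_t)=0$. With \eqref{eq:half}, this gives $\nu_t-\nu_t^{(0)}\le\max_{\tau\in J_j}(\nu_t^{(\tau)}-\nu_t)$. Thus, for every $\xi$,
\begin{equation}\label{eq:anti}
\nu_t^\xi\ge\nu_t-\tfrac14\max_{t\le v\le n_j}a_v\qquad(t\in J_j).
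\end{equation}

\emph{Step 2: the mixture is $P$.} Draw the $\xi_j$ independently with probabilities $w_x$, and then draw the data from $P_\xi$. Call the joint law $Q$. For each $N$, the variables $\xi_1,\dots,\xi_N$ and the data generating $\F_{n_N}$ have density $\prod_{j\le N}w_{\xi_j}G_{n_j}^{\xi_j}$ with respect to counting measure times $P$. Each factor sums to one over $\xi_j$. These finite-dimensional laws determine $Q$. Consequently, the data have law $P$ under $Q$, and, given all the data, the $\xi_j$ are independent with
\begin{equation}\label{eq:post}
Q(\xi_j=x\mid\text{data})=w_xG_{n_j}^x .
\end{equation}
The procedure is valid under each $P_\xi$, so
\begin{equation}\label{eq:fail}
Q(\exists\tau:\bar\nu_\tau^\xi>\alpha)\le\delta .
\end{equation}

\emph{Step 3: when a shift succeeds.} Put $\rho'=(1+\rho)/2$. Call $\tau\in J_j$ \emph{typical} if $\max_tG_t^\tau\le K$ and $G_{n_j}^\tau\ge H_\tau^{-\rho'}$. Let $\mathcal G$ be the set of interior, typical times in $\mathcal E$. It depends on the data only. We claim that $\xi_j=\tau\in\mathcal G$ implies $\bar\nu_\tau^\xi>\alpha$.

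On $W_\tau\cap J_j$ we have $\nu_t^\xi=q_t^\tau$, because $G^\tau$ does not stop. Let $m=|W_\tau\setminus J_j|$. If $m\ge1$, then \eqref{eq:win} gives
\[
z<H_\tau-H_{n_{j-1}}\le\sum_{i=m+1}^{k_\tau}\frac1i\le\log\frac{k_\tau}m .
\]
So $m\le e^{-z}k_\tau$ in all cases. For $s_\tau<t\le v\le\tau$, monotonicity of $k_va_v^2$ and \eqref{eq:win} give $a_v\le a_\tau\sqrt{k_\tau/(t-s_\tau)}$. Each $t\in W_\tau\setminus J_j$ lies in a block that ends before $\tau$. Hence \eqref{eq:anti} and $q_t^\tau-\nu_t\le a_\tau/4$ yield
\[
\sum_{t\in W_\tau}(q_t^\tau-\nu_t^\xi)\le\frac{a_\tau}2\sum_{i=1}^m\sqrt{\frac{k_\tau}i}\le a_\tau\sqrt{k_\tau m}\le\varepsilon a_\tau k_\tau .
\]
Since $\tau\in\mathcal E$, the claim follows.

Suppose the data satisfy $\sum_{\tau\in\mathcal G}H_\tau^{-\rho'}/k_\tau=\infty$. By \eqref{eq:post} and the second Borel--Cantelli lemma, some $\xi_j$ then lies in $\mathcal G$ with conditional probability one. By the claim and \eqref{eq:fail}, the series must therefore converge with $P$-probability at least $1-\delta$. When it converges, the mass of $\mathcal G\cap[1,T]$ is $O(H_T^{\rho'})=o(H_T)$.

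\emph{Step 4: most times are typical.} Work under $P$, conditionally on $\F_{n_{j-1}}$, and let $\tau\in J_j$. The maximal inequality shows that $G^\tau$ exceeds $K$ with probability at most $1/K$. The conditional mean of $\log\Lambda_t^\tau$ is $-\kl(\nu_t\|q_t^\tau)$. By condition (2), $\log G_{n_j}^\tau$ is therefore at least $-\rho\ell_\tau$ plus a centered martingale sum of variance at most $k_\tau a_\tau^2/4=O(\ell_\tau)$. By Chebyshev's inequality, $\tau$ is atypical with conditional probability at most $1/K+O(1/\ell_\tau)$.

Let $U_j$ be the mass of the atypical times in $J_j$. It is $\F_{n_j}$-measurable and at most $B+1$, and $\E[U_j\mid\F_{n_{j-1}}]\le(B+1)(1/K+o(1))$. The strong law for bounded martingale differences gives $\limsup_NN^{-1}\sum_{j\le N}U_j\le(B+1)/K$ almost surely.

Every time in $\mathcal E$ is non-interior, atypical or in $\mathcal G$, and $H_T>(N-1)B$ for $T\in J_N$. So, with probability at least $1-\delta$,
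\[
\limsup_{T\to\infty}\frac1{H_T}\sum_{\tau\in\mathcal E,\ \tau\le T}\frac1{k_\tau}\le\frac{z+1}B+\frac2K .
\]
The left side does not depend on $B$ or $K$. As $B=K\to\infty$, these events decrease to the event that $\mathcal E$ is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $\varepsilon$ and $\kappa$, and put $\rho=1-\varepsilon/2$. Choose $\zeta>0$ such that $x(1-x)\ge\rho\sigma^2$ whenever $|x-\alpha|\le2\zeta$. If $\Delta_\tau\le\min\{\zeta,\kappa\zeta^2\}$, set
\[
q_t^\tau=\nu_t+\rho\Delta_\tau\mathbf 1\{|\nu_t-\alpha|\le\zeta\}.
\]
For the finitely many other $\tau$, set $q_t^\tau=\nu_t$. Whenever $q_t^\tau\ne\nu_t$,
\begin{align*}
\logit q_t^\tau-\logit\nu_t&=\int_{\nu_t}^{q_t^\tau}\frac{dx}{x(1-x)}\le\frac{\Delta_\tau}{\sigma^2}=:a_\tau,\\
\kl(\nu_t\|q_t^\tau)&=\int_{\nu_t}^{q_t^\tau}\frac{x-\nu_t}{x(1-x)}\,dx\le\frac{\rho\Delta_\tau^2}{2\sigma^2}=\frac{\rho\ell_\tau}{k_\tau}.
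\end{align*}
Since $k_\tau a_\tau^2=2\ell_\tau/\sigma^2$, the conditions of Lemma~\ref{lem:hidden} hold.

For large $\tau$, the bound $\Delta_\tau\le\kappa\zeta^2$ gives $q_t^\tau-\alpha\ge\rho\Delta_\tau-\psi_\kappa(\nu_t)$. If $\tau$ belongs to the second set of the theorem, the window average of $q_t^\tau$ is thus at least $\alpha+\varepsilon\Delta_\tau/2>\alpha+(\varepsilon\sigma^2/4)a_\tau$. By the lemma, that set is negligible with probability at least $1-\delta$. These events decrease as $\varepsilon,\kappa\downarrow0$, so the conclusion holds simultaneously for all $\varepsilon$ and $\kappa$.

Since $\psi_\kappa(x)\le(1+\kappa)|x-\alpha|$ on $[0,1]$, the first set is contained in the second set with parameters $(\varepsilon/2,\varepsilon/2)$. Finally, the reverse Fatou lemma gives
\[
\limsup_T\frac1{H_T}\sum_{\tau\le T}\frac{\PP(\Loss_\tau\le(1-\varepsilon)\Delta_\tau)}{k_\tau}\le\delta,
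\]
which implies the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}

\begin{proof}
\emph{Step 1: one stretch of time.} Let $J$ be a deterministic interval of $N$ periods, let $k\ge1$, and let $u\in(0,\alpha)$. We show that
\begin{equation}\label{eq:scan}
\PP\big(\exists\text{ interval }I\subseteq J:\ |I|\ge k,\ \bar Z_I\le u,\ \bar\nu_I\ge\alpha\big)\le\Big(2+\frac{4N\kl(u\|\alpha)}{\sigma^2}\Big)e^{-k\kl(u\|\alpha)} .
\end{equation}
Relabel $J$ as $\{1,\dots,N\}$. Let $\lambda=\logit\alpha-\logit u>0$ and $\varphi(x)=\log(1-x+xe^{-\lambda})$. Then
\[
M_t=\exp\sum_{i\le t}\{-\lambda Z_i-\varphi(\nu_i)\}
\]
is a positive martingale with $M_0=1$. The function $\varphi$ is concave and decreasing, and $-\lambda u-\varphi(\alpha)=\kl(u\|\alpha)$. So an interval $I=(s,t]$ as in \eqref{eq:scan} has $M_t/M_s\ge e^{k\kl(u\|\alpha)}$.

Put $m_t=\min_{0\le s\le t}M_s$, $V_t=M_t/m_t$ and $A_t=(1-M_t/m_{t-1})_+$. Then $V_t=M_t/m_{t-1}+A_t$, so $V_t-\sum_{i\le t}A_i$ is a martingale starting at one. Stop it when $V_t$ first reaches $e^{k\kl(u\|\alpha)}$, or at $N$. This bounds the probability in \eqref{eq:scan} by $(1+\E\sum_{t\le N}A_t)e^{-k\kl(u\|\alpha)}$.

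We have $A_t\le\min\{1,\log(m_{t-1}/m_t)\}$, and hence $\sum_tA_t\le\min\{N,-\log m_N\}$. Hoeffding's lemma gives $\varphi(x)\le-\lambda x+\lambda^2/8$. With Doob's $L^2$ inequality,
\[
\E[-\log m_N]\le\lambda\,\E\max_{t\le N}\Big|\sum_{i\le t}(Z_i-\nu_i)\Big|+\frac{\lambda^2N}8\le\lambda\sqrt N+\frac{\lambda^2N}8\le1+\lambda^2N .
\]
Thus $1+\E\sum_tA_t\le2+N\min\{\lambda,1\}^2$.

Finally, define $g(x)$ by $\logit g(x)=\logit\alpha-x$. For $x\ge0$ we have $\frac d{dx}\kl(g(x)\|\alpha)=xg(x)(1-g(x))\ge\sigma^2xe^{-x}$. Integrating from $0$ to $\min\{\lambda,1\}$ gives
\[
\kl(u\|\alpha)\ge(1-2/e)\sigma^2\min\{\lambda,1\}^2\ge\sigma^2\min\{\lambda,1\}^2/4 .
\]
This proves \eqref{eq:scan}.

\emph{Step 2: stitching.} Note that $y_\tau\ge\log800>6$, that $y_\tau\le L_\tau\le2.5y_\tau$, and that $L_\tau$ increases. Partition time into consecutive epochs, where the epoch $E_v$ starting at $v$ has $\lceil k_v/L_v\rceil$ periods. For $\tau\in E_v$ we have $\tau-v<k_v/L_v$, so $k_\tau\le k_v(1+1/L_v)$ and $H_\tau\le H_v+1/6$. It follows that
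\begin{equation}\label{eq:epoch}
\frac{L_\tau}{k_\tau}\ge\frac{L_v-1}{k_v},\qquad H_\tau y_\tau^2\le2H_vy_v^2,\qquad 2L_v\sum_{t\in E_v}\frac1{k_t}\ge1 .
\end{equation}
Consider an epoch in which some $u_\tau$ is positive. By the first inequality, there is a $u\in(0,\alpha)$ with $k_v\kl(u\|\alpha)=L_v-1$, and $u_\tau\le u$ throughout $E_v$. The intervals of the lemma that end in $E_v$ have length at least $k_v$. They all lie in one interval of at most $k_v(2+3/L_v)\le3k_v$ periods. By \eqref{eq:scan}, the probability that one of them violates the lemma is at most
\[
\frac{12eL_v}{\sigma^2}e^{-L_v}=\frac{12e\,\delta L_v}{200H_vy_v^4}\le5\delta\sum_{\tau\in E_v}\frac1{k_\tau H_\tau y_\tau^2}.
\]
The last step uses \eqref{eq:epoch}, $L_v\le2.5y_v$ and $12e\cdot2\cdot2.5^2\cdot2/200<5$. Since $1/k_\tau=H_\tau-H_{\tau-1}$,
\[
\sum_{\tau\ge1}\frac1{k_\tau H_\tau y_\tau^2}\le\frac1{y_1^2}+\int_1^\infty\frac{dh}{h(y_1+\log h)^2}=\frac1{y_1^2}+\frac1{y_1}<\frac15 .
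\]
A union bound over the epochs completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
The sequence $d_t$ is positive and non-increasing. So $r_t\in(0,1]$ is non-increasing, and $p_t\in[0,\alpha)$ is non-decreasing. Also
\begin{equation}\label{eq:save}
\alpha-\bar p_\tau\ge r_\tau\bar d_\tau\ge d_\tau .
\end{equation}
By induction, $|D_t|\le3b_t$. Indeed, if $|D_{t-1}|<2b_t$, then $|D_t|\le2b_t+1$. If $D_{t-1}\ge2b_t$, then $\eta_t=0$ and $Z_t=0$. If $D_{t-1}\le-2b_t$, then $\eta_t=1$ and $Z_t=1$. In the last two cases, $|D_t|\le|D_{t-1}|$. Therefore every interval $I$ ending at $\tau$ satisfies
\begin{equation}\label{eq:track}
|\bar Z_I-\bar p_I|\le6b_\tau/|I| .
\end{equation}

\emph{Parts (1) and (2).} Suppose first that $d_\tau=\alpha$. Then $d_t=\bar d_t=\alpha$, $r_t=1$ and $p_t=0$ for all $t\le\tau$. The counter stays at zero and the algorithm abstains up to $\tau$, so $Z_t=\nu_t=0$ for $t\le\tau$.

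Otherwise $\alpha>d_\tau\ge\alpha-u_\tau+6b_\tau/k_\tau$, and so $u_\tau>0$. Let $I$ end at $\tau$, with $|I|\ge k_\tau$. Monotonicity gives $\bar p_I\le\bar p_\tau$. Then \eqref{eq:save} and \eqref{eq:track} give $\bar Z_I\le u_\tau<\alpha$. Together with \eqref{eq:track}, this proves Part (2).

On the event of Lemma~\ref{lem:cert}, we now have $\bar\nu_{(\tau-n,\tau]}\le\alpha$ for all $\tau$ and all $k_\tau\le n\le\min\{2k_\tau,\tau\}$. If $n>2k_\tau$, split the interval into $W_\tau$ and $(\tau-n,s_\tau]$. The second piece is longer than $k_\tau\ge k_{s_\tau}$. Induction on $n$ proves Part (1).

\emph{Part (3).} The correction $\eta_t-p_t$ is zero unless $|D_{t-1}|>b_t$, and it never has the sign of $D_{t-1}$. Since $|\nu_t-\eta_t|\le\err_t$,
\[
D_{t-1}(\nu_t-p_t)\le-b_t|\eta_t-p_t|+3b_t\,\err_t\le-b_t|\nu_t-p_t|+4b_t\,\err_t .
\]
Taking expectations in $D_t^2\le D_{t-1}^2+2D_{t-1}(Z_t-p_t)+1$ gives
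\[
\E|\nu_t-p_t|\le\frac{\E D_{t-1}^2-\E D_t^2}{2b_t}+\frac1{2b_t}+4\,\E\,\err_t .
\]
Sum over $W_\tau$. Because $1/b_t$ is non-increasing, summation by parts bounds the sum of the first terms by $\E D_{s_\tau}^2/(2b_{s_\tau+1})\le9b_\tau/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:valid}(2) and \eqref{eq:asym}. Since $p_t\le\alpha$,
\[
|\Loss_\tau-(\alpha-\bar p_\tau)|\le\frac1{k_\tau}\sum_{t\in W_\tau}|\nu_t-p_t| .
\]
So Part (2) follows from Theorem~\ref{thm:valid}(3) and \eqref{eq:asym}.

For Part (3), fix $0<\varepsilon<\min\{\alpha,1-\alpha\}/2$. For $s<t$ and $x>0$, the Azuma--Hoeffding inequality gives
\[
\PP\Big(\Big|\sum_{i=s+1}^t(Z_i-\nu_i)\Big|\ge x+\frac{\varepsilon(t-s)}2\Big)\le2\exp\Big\{-\frac{2\{x+\varepsilon(t-s)/2\}^2}{t-s}\Big\}\le2e^{-4\varepsilon x}.
\]
Take $x=\varepsilon b_t-1$. Since $b_t/\log t\to\infty$, these bounds are summable over $s<t$ and large $t$. Almost surely, none of these events occurs for large $t$.

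Take such a path with $\err_t\to0$, and suppose that $D_t>(1+2\varepsilon)b_t$ for a large $t$. Let $s$ be the smallest time such that $D_i>(1+\varepsilon)b_t$ for all $i\in[s,t]$. Then $D_s\le(1+\varepsilon)b_t+1$ and $b_t<s<t$. Every $i\in(s,t]$ is large, so $p_i>\varepsilon$ and $\err_i\le\varepsilon/2$. It follows that $\eta_i\le p_i-\varepsilon$ and $\nu_i\le p_i-\varepsilon/2$. Hence
\[
\sum_{i=s+1}^t(Z_i-\nu_i)\ge D_t-D_s+\frac{\varepsilon(t-s)}2\ge\varepsilon b_t-1+\frac{\varepsilon(t-s)}2,
\]
a contradiction. The case $D_t<-(1+2\varepsilon)b_t$ is symmetric, using $p_i+\varepsilon<1$. Letting $\varepsilon\downarrow0$ along a sequence gives $\limsup_t|D_t|/b_t\le1$. Thus $\eta_t-p_t\to0$, and both $\eta_t$ and $\nu_t$ tend to $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
\emph{Part (1).} By continuity, choose $p<p'<\alpha'<\alpha/f$ such that $c':=1/\kl(p'\|\alpha')<cf$. Call $t$ \emph{active} if $\lfloor ft\rfloor>\lfloor f(t-1)\rfloor$, and abstain at all other times. On the active times $t_1<t_2<\cdots$, run Algorithm~\ref{alg} with level $\alpha'$, an error level $\delta'\le\delta$, and
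\[
k_i'=\min\{i,\lceil c'\log(i+c'+1)\rceil\},\qquad b_i=\sqrt{k_i'} .
\]
The proof of Theorem~\ref{thm:valid} applies to this subsequence with the filtration $(\F_{t_{i+1}-1})_{i\ge0}$.

The window $W_\tau$ contains the last $N_\tau=fk_\tau+O(1)$ of the first $\lfloor f\tau\rfloor$ active times. There is a $\tau_0$, independent of $\delta'$, such that $N_\tau\ge k'_{\lfloor f\tau\rfloor}$ and $\alpha'N_\tau\le\alpha k_\tau$ for $\tau\ge\tau_0$. Theorem~\ref{thm:valid}(1) then gives $\bar\nu_\tau\le\alpha$ for all these $\tau$, with probability at least $1-\delta'$. Take $\delta'$ so small that $u_{\tau_0}=0$. The algorithm then abstains at its first $\tau_0$ steps, which covers the earlier windows. Hence the procedure is valid.

For the subsequence, $L_i/k_i'\to1/c'$. Therefore $u_i\to p'$, $d_i\to\alpha'-p'>0$, $r_i\to1$ and $p_i\to p'$. If $\E\,\err_t\to0$, Theorem~\ref{thm:valid}(3) shows that the window averages of $\E|\nu_{t_i}-p'|$ tend to zero. Every initial segment is a disjoint union of windows, found by working backwards from its end. So the averages over initial segments also tend to zero. Since $p'>p$ and the active times have density $f$, Markov's inequality gives $\phi_T(p)\to f$ in probability.

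\emph{Part (2).} By continuity, choose $f'\in(\alpha,f)$, $q\in(\alpha/f',1)$ and $\rho$ with $cf'\kl(p\|q)<\rho<1$. Set $q_t^\tau=\max\{\nu_t,q\}$ at the first $\lceil f'k_\tau\rceil$ times of $W_\tau$ at which $\nu_t\ge p$, or at all such times if there are fewer. Set $q_t^\tau=\nu_t$ elsewhere. These choices are $\F_{t-1}$-measurable.

Condition (1) of Lemma~\ref{lem:hidden} holds with the constant $a=\logit q-\logit p$. Since $\ell_\tau\sim\log\tau$, we have $k_\tau a^2=O(\ell_\tau)$ and, for large $\tau$,
\[
\sum_{t\in W_\tau}\kl(\nu_t\|q_t^\tau)\le(f'k_\tau+1)\kl(p\|q)\le\rho\ell_\tau .
\]
For the finitely many other $\tau$, reset $q_t^\tau=\nu_t$.

Let $x_t=\mathbf 1\{\nu_t\ge p\}$ and $\mathcal A=\{\tau:\bar x_\tau\ge f'\}$. For large $\tau\in\mathcal A$, the window average of $q_t^\tau$ is at least $f'q>\alpha$. By the lemma with $\varepsilon=(f'q-\alpha)/(2a)$, the set $\mathcal A$ is negligible with probability at least $1-\delta$. Slow variation gives $H_T\sim T/k_T$ and $\sum_{t\le T}k_t\sim Tk_T$ (Appendix~\ref{app:rules}). On that event, $|\mathcal A\cap[1,T]|\le k_T\,o(H_T)=o(T)$, and so $\sum_{\tau\le T}\bar x_\tau\le f'T+o(T)$.

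Each $t$ belongs to $W_\tau$ for $\tau=t,\dots,t+k_t-1$. Therefore
\[
\sum_{\tau\le T}\bar x_\tau\ge\sum_{t\le T-k_T}\frac{k_t}{k_T}\,x_t\ge T\phi_T(p)-k_T-\sum_{t\le T}\Big(1-\frac{k_t}{k_T}\Big)=T\phi_T(p)-o(T).
\]
Hence $\limsup_T\phi_T(p)\le f'<f$ with probability at least $1-\delta$.
\end{proof}

\end{document}
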